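# A Short Proof of Arbitrage Freeness for Pricing Private Data with Personalized Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market for noisy query answers should not let a buyer assemble an answer for less than its listed price. Zheng, Cao and Yoshikawa gave conditions on the variance of a perturbation mechanism that rule this out under personalized differential privacy. Their proof inverts the variance function, differentiates the inverse twice, and proves an auxiliary function subadditive. In this paper, we show that these steps can be omitted. First, we prove their theorem from one chord inequality and the bound $2\sqrt{xy}\le x+y$. Second, we observe that the proof works under a strictly weaker, first-order hypothesis. Finally, we obtain both of their theorems on partial arbitrage freeness from one short lemma, after making explicit two conventions without which those statements fail.

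## 1 Introduction

### 1.1 Background

Personal data can be sold through noisy answers to aggregate queries. In the model of Li et al. [8], a buyer pays a broker for an answer with a chosen variance, and the broker compensates the data owners for their privacy losses. Because buyers can combine answers, the prices should be *arbitrage free*: a bundle from which an answer can be derived should cost at least as much as that answer.

Zheng, Cao and Yoshikawa [13] studied this problem when privacy losses differ between owners. The price of a query is then defined by inverting the variance function, and the inverse may have no closed form. Their main theorem [13, Theorem 2] deduces arbitrage freeness from five properties of the variance function itself. Two companion results [13, Theorems 3 and 4] treat markets that sell only a bounded range of variances.

### 1.2 Gaps and Challenges

Two features of the existing proofs motivate this work.

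First, the hypotheses avoid the inverse function, but the proof returns to it. Most of the argument transfers derivatives and limits to the inverse and then establishes subadditivity. The general composition rules of Li et al. [8] do not remove this work, since subadditivity is their hypothesis. We know of no other proof of the theorem.

Second, each of the two bounded-range theorems repeats the calculation at greater length. Both proofs also assume that the privacy parameters of the purchased queries add up to at most the top of the range, although a buyer need not respect this restriction.

### 1.3 Contribution

First, we give a one-paragraph proof of the main theorem at full strength (Theorem 1). It uses no derivative, limit or subadditivity property of an inverse function, and it relies on no earlier result about pricing.

Second, we show that three of the five hypotheses can be replaced by one: the product of the privacy parameter and the variance is nonincreasing (Corollary 1). An example with the Sample mechanism shows that this is strictly weaker.

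Third, we prove both bounded-range theorems (Theorems 2 and 3) with the same idea, for bundles of any total size.

Sec. 2 fixes the model, Sec. 3 contains the main proof, and Sec. 4 treats bounded ranges. Sec. 5 credits the ingredients, which are all elementary, and Sec. 6 concludes. Proofs omitted from the text appear in Appendix A.

## 2 Problem Formulation

We recall the part of the model of [13] that the theorems concern.

### 2.1 Preliminaries

**Query:** A query is a pair $(\boldsymbol q,v)$, where $\boldsymbol q\in\mathbb R^d$ is a linear query over the histogram of a database and $v>0$ is a variance.

**Utility function:** A mechanism satisfying personalized differential privacy [6] answers $\boldsymbol q$ with privacy losses $[\epsilon_1,\dots,\epsilon_n]$ for the $n$ data owners. Its worst-case variance over all databases is written $U(\boldsymbol q,[\epsilon_1,\dots,\epsilon_n])$. The mechanism enters our arguments only through this nonnegative function.

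**Increasing and subadditive functions:** "Increasing" is meant weakly unless we say otherwise. A function $c$ is subadditive if $c(x+y)\le c(x)+c(y)$ for $x,y\ge0$. If $\mu,f:[0,\infty)\to[0,\infty)$ are increasing and subadditive, then so is $\mu\circ f$, because
$$\mu(f(x+y))\le\mu(f(x)+f(y))\le\mu(f(x))+\mu(f(y)).$$

### 2.2 Market Setup

**Data owners:** Owner $i$ receives $\mu_i(\epsilon_i)$, where the compensation function $\mu_i$ is increasing and twice differentiable, with $\mu_i(0)=0$.

**The broker:** The broker ties all privacy losses to one parameter by setting $\epsilon_i=f_i(\theta)$. We call the solution $\theta$ of $U(\boldsymbol q,[f_1(\theta),\dots,f_n(\theta)])=v$ the *level* of $(\boldsymbol q,v)$. The pricing function of [13] is the total compensation at that level:
$$\Pi(\boldsymbol q,v)=\sum_{i=1}^n c_i(\theta),\qquad c_i=\mu_i\circ f_i .$$
If $U(\boldsymbol q,\cdot)$ vanishes identically, as for $\boldsymbol q=\boldsymbol 0$, the level and the price are $0$. The proof in [13] uses the same convention.

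**Data buyers:** A *derivation* of $(\boldsymbol q,v)$ consists of queries $(\boldsymbol q_1,v_1),\dots,(\boldsymbol q_m,v_m)$, $m\ge1$, and real numbers $a_1,\dots,a_m$ with
$$\sum_j a_j\boldsymbol q_j=\boldsymbol q,\qquad \sum_j a_j^2v_j\le v. \tag{1}$$
In a derivation, $\theta$ denotes the level of $(\boldsymbol q,v)$ and $\theta_j$ the level of $(\boldsymbol q_j,v_j)$.

**Definition 1 (Arbitrage Freeness [8, 13]).** The function $\Pi$ is arbitrage free if $\Pi(\boldsymbol q,v)\le\sum_j\Pi(\boldsymbol q_j,v_j)$ for every derivation.

## 3 Arbitrage-Free Pricing

**Existing techniques:** The proof in [13] expresses the level as a function $h$ of the normalized reciprocal variance. It shows that $h''\le0$ by inverse differentiation, computes the limit of $h$ at $0$, and applies the mean value theorem three times to show that $h$ is subadditive. It then applies $h$ to a Cauchy–Schwarz estimate.

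**Our approach:** We compare each purchase directly with the target. A purchase at a fraction of the target's level has at most that fraction of the target's normalized precision. Purchases whose levels add up to less than the target's level therefore cannot produce it.

**Theorem 1** ([13, Theorem 2]). *Suppose that every $\mu_i$ is subadditive and that $v=U(\boldsymbol q,[f_1(\theta),\dots,f_n(\theta)])$ has the following properties:*

1. *each $f_i$ is increasing, subadditive and twice differentiable, with $f_i(0)=0$;*
2. *$U(\boldsymbol q,[\epsilon_1,\dots,\epsilon_n])=\lambda^2(\boldsymbol q)\,\eta([\epsilon_1,\dots,\epsilon_n])$ for a seminorm $\lambda\not\equiv0$ and a function $\eta$;*

*and, whenever $\lambda(\boldsymbol q)>0$,*

3. *$v\to+\infty$ as $\theta\to0^+$;*
4. *$\partial v/\partial\theta<0$ for all $\theta>0$;*
5. *$v\,\partial^2v/\partial\theta^2\le2(\partial v/\partial\theta)^2$ for all $\theta>0$.*

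*Then $\Pi$ is arbitrage free.*

We write $g(\theta)=\eta([f_1(\theta),\dots,f_n(\theta)])$ for $\theta>0$. This function is nonnegative and strictly decreasing, hence positive. Put $F=1/g$ and $F(0)=0$. The equation defining the level of $(\boldsymbol q,v)$ becomes
$$\lambda^2(\boldsymbol q)=v\,F(\theta). \tag{2}$$

**Proof.** Consider a derivation. Each $c_i$ is increasing and subadditive, so it suffices to prove $\theta\le\sum_j\theta_j$. Suppose instead that $\sum_j\theta_j<\theta$, so that in particular $\lambda(\boldsymbol q)>0$. Property 3 makes $F$ continuous at $0$, and property 5 says that $F''=(2g'^2-gg'')/g^3\ge0$. Thus $F$ is convex and lies below its chord over $[0,\theta]$:
$$\frac{F(\theta_j)}{F(\theta)}\le\frac{\theta_j}{\theta}. \tag{3}$$
Using (1), (2), the triangle inequality and $2\sqrt{xy}\le x+y$, we get
$$1\le\sum_j\frac{|a_j|\lambda(\boldsymbol q_j)}{\lambda(\boldsymbol q)}
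=\sum_j\sqrt{\frac{a_j^2v_j}{v}\cdot\frac{F(\theta_j)}{F(\theta)}}
\le\frac12+\frac12\sum_j\frac{F(\theta_j)}{F(\theta)}. \tag{4}$$
By (3), the right side is less than $1$, a contradiction. ∎

**Remark 1 (The hypotheses).** In [13], property 3 is required for every $\boldsymbol q\ne\boldsymbol 0$, which forces $\lambda$ to be a norm. Our statement contains that case. It also covers the global sensitivity $\Delta\boldsymbol q=\max_l q_l-\min_l q_l$, which vanishes on constant vectors.

The hypotheses also make $\Pi$ well defined. By the chord inequality, the positive continuous function $F(\theta)/\theta$ is increasing. Hence $F$ is a strictly increasing bijection of $[0,\infty)$, and (2) has exactly one solution.

Once $g$ is positive and continuous, the proof and Remark 1 use properties 3–5 only through (3). That inequality says that $\theta g(\theta)$ is nonincreasing, so we have also proved the following.

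**Corollary 1** (of the proof of Theorem 1). *Theorem 1 remains true if properties 3–5 are replaced by the requirement that $\theta g(\theta)$ be positive, continuous and nonincreasing on $(0,\infty)$.*

**Example 1.** For the Sample mechanism [6] with $f_i(\theta)=\rho_i\theta$, the utility function used in [13] has $\lambda(\boldsymbol q)=\Delta\boldsymbol q$ and
$$g(\theta)=\frac2{\theta^2}+\sum_i p_i(1-p_i),\qquad p_i=\frac{e^{\rho_i\theta}-1}{e^\theta-1}.$$
The pattern $\rho=[1,\frac12,\frac12,\frac12,\frac12]$ violates property 5 at $\theta=1$, so the pattern search of [13] rejects it. However, it satisfies the hypothesis of Corollary 1. Its prices are therefore arbitrage free for all subadditive compensation functions.

## 4 Partial Arbitrage Freeness

**Motivation:** A broker with bounded privacy budgets may sell only queries whose levels lie in an interval $[\theta^L,\theta^U]$, where $0<\theta^L\le\theta^U$. Arbitrage then needs to be excluded only among those queries.

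**Definition 2 (Partial Arbitrage Freeness).** The function $\Pi$ is partially arbitrage free if $\Pi(\boldsymbol q,v)\le\sum_j\Pi(\boldsymbol q_j,v_j)$ for every derivation with $\theta,\theta_1,\dots,\theta_m\in[\theta^L,\theta^U]$.

In terms of variances, $v$ lies in $[\lambda^2(\boldsymbol q)g(\theta^U),\lambda^2(\boldsymbol q)g(\theta^L)]$, and each $v_j$ lies in the corresponding interval for $\boldsymbol q_j$.

**Theorem 2** ([13, Theorem 3]). *Suppose that every $\mu_i$ is subadditive. Let the utility function satisfy properties 1, 2 and 4, property 5 on $[\theta^L,\theta^U]$, and*
$$F(\theta+\theta^L)\ge F(\theta)+F(\theta^L)\qquad\text{for }\theta^L\le\theta\le\theta^U-\theta^L. \tag{5}$$
*Then $\Pi$ is partially arbitrage free.*

Condition (5) is the third hypothesis of [13, Theorem 3] after taking reciprocals. Our proof needs it only at $\theta=\theta^L$.

**Other compensation functions:** On a bounded range, subadditivity of $\mu_i$ can be replaced by conditions on the variance as a function of the payment $c_i$. As in [13], these conditions presuppose that $c_i$ is strictly increasing and that $v$ is a twice differentiable function of it.

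**Theorem 3** ([13, Theorem 4]). *Let the utility function be as in Theorem 2. Suppose that, for each $i$, either $\mu_i$ is subadditive or both of the following hold:*

- *(a) $g(\theta_i^A)\le g(\theta^L)/2$, where $c_i(\theta^A_i)=2c_i(\theta^L)$;*
- *(b) $v\,\partial^2v/\partial c_i^2\le2(\partial v/\partial c_i)^2$ for $\theta\in[\theta^L,\theta^U]$.*

*Then $\Pi$ is partially arbitrage free.*

**Remark 2 (Two conventions).** Our statements make explicit two points on which the proofs in [13] rely.

- The definition printed in [13] places each $v_j$ in the interval for $\boldsymbol q$. The trading algorithm and the proofs there use the interval for $\boldsymbol q_j$, as we do.
- Theorem 4 of [13] imposes (a) and (b) only on superadditive $\mu_i$, and its proof assumes that every other $\mu_i$ is subadditive. Theorem 3 covers all these cases. It also allows functions that are neither, provided they satisfy (a) and (b).

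The next two examples show that neither convention can be dropped. In both, $n=1$, $f_1(\theta)=\theta$, $[\theta^L,\theta^U]=[1,2]$ and $\lambda(\boldsymbol q)=1$.

**Example 2.** Let $F(\theta)=1+\theta^2$ for $\theta>0$, and let $\mu_1(\epsilon)=\epsilon$. The hypotheses of Theorem 2 hold, since $F'>0$, $F''>0$ and $F(2)=5\ge2F(1)$. The variance interval for $\boldsymbol q$ is $[\frac15,\frac12]$, which contains $\frac4{17}$. The query $(\boldsymbol q/2,\frac4{17})$ has level $\frac14$, so two copies cost $\frac12$. Their sum derives $(\boldsymbol q,\frac12)$, whose price is $1$.

**Example 3.** Let $g(\theta)=2/\theta^2$, as for the Laplace mechanism [5]. This utility function is as in Theorem 2. Let $\mu_1(\epsilon)=\epsilon^4+\epsilon/(1+\epsilon)$, which is not superadditive because $\mu_1(0.2)<2\mu_1(0.1)$. Four copies of $(\boldsymbol q,2)$, each of level $1$, cost $6$ in total. Their average derives $(\boldsymbol q,\frac12)$, which has level $2$ and costs more than $16$.

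## 5 Related Work

Balazinska et al. [1] raised the problem of arbitrage in data markets, and Koutris et al. [7] formalized it for relational queries. Lin and Kifer [9] and Deep and Koutris [4] then studied conditions for more general pricing schemes.

For noisy linear queries, Li et al. [8, Theorem 15] used the Cauchy–Schwarz inequality to show that $\lambda^2(\boldsymbol q)/v$ is arbitrage free. Our inequality (4) is their estimate in normalized form, derived by the textbook proof of Cauchy–Schwarz. They also showed that increasing subadditive functions preserve arbitrage freeness [8, Proposition 16], which is the reduction that opens our proof.

For models perturbed by Gaussian noise, Chen et al. [3] characterized arbitrage-free prices as monotone subadditive functions $p(x)$ of the precision $x$. To optimize revenue, they used the sufficient condition that $p(x)/x$ be nonincreasing. The hypothesis of Corollary 1 is that condition for $p=F^{-1}$. Recently, Wu et al. [10] unified the conditions for query pricing and model pricing through Blackwell dominance.

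The closest work is that of Zheng, Cao and Yoshikawa, to whom Theorems 1–3 are due. Properties 3–5 already appear in [11], for linear compensation and a fixed query, and [13] extends their conference paper [12]. The chord inequality is classical: a convex function vanishing at the origin is star-shaped; see Bruckner and Ostrow [2]. Our contribution is to apply it directly to the reciprocal variance, which removes the analysis of the inverse from all three proofs.

## 6 Conclusion

We proved the arbitrage-freeness theorem of [13] by reading its differential hypothesis as convexity of the reciprocal variance and using one chord. The same argument gave a weaker sufficient condition and both theorems on partial arbitrage freeness.

## Appendix A: Missing Proofs

On a bounded range, a doubling condition at the left endpoint takes the place of $F(0^+)=0$. We state this for a general coordinate $c$, which will be either the level or one owner's payment.

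**Lemma 1.** *Assume properties 1, 2 and 4. Let $c:[\theta^L,\theta^U]\to[L,R]$ be an increasing bijection with $L>0$, and define $H$ on $[L,R]$ by $H\circ c=F$. Suppose that $H$ is convex, and that $H(2L)\ge2H(L)$ if $2L\le R$. Then $c(\theta)\le\sum_jc(\theta_j)$ for every derivation with all levels in $[\theta^L,\theta^U]$.*

**Proof.** Put $x=c(\theta)$ and $x_j=c(\theta_j)$, and suppose that $\sum_jx_j<x$. Inequality (4) does not depend on properties 3 and 5, and it gives
$$H(x)\le\sum_jH(x_j). \tag{6}$$
Since $H$ is strictly increasing, we must have $m\ge2$, and so $2L<x\le R$.

The function $D(y)=H(y)-yH(x)/x$ is convex and vanishes at $x$. Hence $D\le\max\{D(L),0\}$ on $[L,x]$. The doubling condition now gives
$$2D(L)\le D(2L)\le\max\{D(L),0\},$$
which forces $D(L)\le0$. Thus $D\le0$ on $[L,x]$, and
$$\sum_jH(x_j)\le\frac{\sum_jx_j}{x}\,H(x)<H(x).$$
This contradicts (6). ∎

**Proof of Theorems 2 and 3.** Consider a derivation with all levels in $[\theta^L,\theta^U]$. It suffices to show that $c_i(\theta)\le\sum_jc_i(\theta_j)$ for each $i$.

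If $\mu_i$ is subadditive, apply Lemma 1 with $c$ the identity and $H=F$. Property 5 gives $F''\ge0$ on the range. If $2\theta^L\le\theta^U$, then (5) at $\theta^L$ is the doubling condition. Hence $\theta\le\sum_j\theta_j$, and the claim follows because $c_i$ is increasing and subadditive.

Otherwise, apply Lemma 1 with $c=c_i$, which is continuous, strictly increasing and positive on the range. Regard $g$ as a function of $c$, with derivatives $g_c$ and $g_{cc}$. Then (b) gives $H''=(2g_c^2-g\,g_{cc})/g^3\ge0$. If $2L\le R$, then (a) gives $H(2L)=F(\theta_i^A)\ge2F(\theta^L)=2H(L)$. The lemma yields the claim. ∎

**Verification of Example 1.** Put $t=\theta/4$, $S=\operatorname{sech}^2t$ and $T=\tanh t$. The owner with $\rho_i=1$ contributes nothing to the sum. For $\rho_i=\frac12$ we have $p_i=1/(e^{2t}+1)$ and $p_i(1-p_i)=S/4$. Hence $g=S+1/(8t^2)$, and
$$t^2\,\frac{d(tg)}{dt}=t^2S\,(1-2tT)-\frac18 .$$
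This is negative if $2tT\ge1$. Otherwise, $t\le\sinh t\cosh t$ gives $t^2S\le tT$, so the expression is at most $tT(1-2tT)-\frac18\le0$. Thus $\theta g(\theta)$ is nonincreasing.

Property 5 is unchanged by the substitution $\theta=4t$. At $t=\frac14$ we have $0<T<\frac14$ and $\frac{15}{16}<S<1$. Therefore
$$g=S+2>2.9,\qquad |g_t|=16+2ST<16.5,\qquad g_{tt}=192-2S(1-3T^2)>190 .$$
It follows that $g\,g_{tt}>551>544.5>2g_t^2$, so property 5 fails at $\theta=1$. ∎
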